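# Finding a Language-Minimal DFA from Positive Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A DFA with at most $q$ states is language-minimal for a set of positive examples if it accepts them and no other such DFA accepts a proper subset of its language. Bordais and Neider left open whether one can be found efficiently. For inputs of size $N$ with examples of length at most $\ell$ we show the following: (i) finding one is NP-hard, already for $q=3$, when the alphabet is part of the input; (ii) over a fixed alphabet one can be found in time $2^{O(\ell\log\ell)}N^{O(1)}$, for every $q$; (iii) under the exponential time hypothesis this exponent is optimal, so there is no polynomial algorithm even for two letters; and (iv) on binary examples of logarithmic length, where time $N^{O(\log\log N)}$ suffices, it is coNP-complete to check that a given DFA is language-minimal, and NP-hard to minimize the number of accepted words.

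*Index Terms*: grammar induction, positive examples, finite automata, minimum description length, model selection, exponential time hypothesis

## I. Introduction

A learner who sees only positive examples is never contradicted by the model that accepts everything. A common remedy is to bound the size of the model and ask that it fit as tightly as this size allows. We study what it costs to compute such a model. A problem from the farm shows what is involved.

Alice and Bob must each fence in an orchard with a fixed number of posts. A fence is finished when no other fence with that many posts holds all the trees and lies strictly inside it. Bob starts with a wide fence and keeps looking for a smaller one. Each move may require him to rearrange every post, and he cannot easily tell when to stop. Alice starts at one end of the orchard and follows the trees as closely as she can, until her posts are nearly used up. She closes the rest of the fence loosely. Every fence inside hers has to repeat the tight part, so only a few posts remain free, and she can try all their arrangements. Her fence may enclose more land than necessary, but it is finished. We shall see that Alice's method works for automata, and that her final search cannot be avoided.

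### A. Inclusion Versus Code Length

Two models of the same data can be compared by inclusion or by size. Minimality under inclusion is a classical requirement in learning from positive data [2]. For deterministic finite automata (DFAs) with a bounded number of states it was proposed by Avellaneda and Petrenko [3]. Their algorithm, and that of Roy et al. [11], call a SAT solver repeatedly to obtain ever smaller languages. Comparison by size belongs to the minimum description length (MDL) principle, where the number of words in the model determines the length of the data-to-model code [1].

The closest earlier work is that of Bordais and Neider [4]. They observe that a $q$-state DFA accepting the examples and the fewest words of length at most $2q-2$ is language-minimal. Hence polynomially many SAT calls suffice. They also prove that minimizing this count is NP-hard. This gives no lower bound for finding a language-minimal DFA (their Task 2), and they leave open whether that task can be solved efficiently. The classical hardness results for DFA inference [6], [7] do not answer the question, since they use negative examples.

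### B. Learning by a Monotone Sequence of Models

Adriaans and Vitányi [1] treat MDL learning as a sequence of candidate models of decreasing code length. The central observation in the proof of their Theorem 3 is that such a sequence is short. A candidate can therefore be specified, given the data, by its position, and it holds very little information beyond the data.

Our algorithm for inclusion has a similar feature. An arbitrary sequence of shrinking DFA languages can be exponentially long (Remark 1). We replace it by a short sequence that is read off from the data. At the position where this sequence runs out of states, every smaller model is determined by the data, except for a small part. We enumerate that part and minimize the number of accepted words over the rest.

### C. Results

Section II fixes the definitions. In Section III, Theorem 1 gives the algorithm just described, and Theorem 2 gives a polynomial algorithm for a fixed alphabet when all examples are long.

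Section IV answers the question of [4] in the negative. Theorem 3 shows that the task, as posed there, is NP-hard. Theorem 4 shows, under the exponential time hypothesis (ETH), that Theorem 1 is optimal for every fixed alphabet of at least two letters.

Section V concerns binary examples of logarithmic length. Theorems 5 and 6 show that a single improvement step as in [3], [11], and the minimization in [4], are NP-hard even there. On these inputs the earlier methods solve harder problems than the task requires, unless NP has quasi-polynomial algorithms.

## II. Data and Model

Let $\Sigma$ be an ordered alphabet of $s$ letters. Words are compared in dictionary order, in which a word precedes its proper extensions. Logarithms are binary unless indicated. As in [4], a DFA has a total transition function $\delta$, and all its states are counted.

The *residual* of a language $L$ by a word $u$ is $u^{-1}L=\{x: ux\in L\}$. We write $\mathrm{sc}(L)$ for the number of distinct residuals, including the empty one if it occurs. It equals the least number of states of a DFA for $L$. The standard facts we use are collected in the Appendix.

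**Definition 1.** A *data sample* is a finite nonempty set $D\subseteq\Sigma^*$. Given a bound $q\ge1$, a *model* is a language $L\supseteq D$ with $\mathrm{sc}(L)\le q$. It is *minimal* if no model is a proper subset of it.

Models are represented by DFAs with at most $q$ states. The input size is $N=q+s+\sum_{x\in D}(|x|+1)$. We let $\ell$ be the length of the longest word of $D$, or 2 if that is larger. The sample is *short* if $\ell\le3\log N$.

Let $\nu(L)$ be the number of words of $L$ of length at most $2q-2$. Two different models differ on such a word, so for models $L$ and $L'$,
$$L'\subsetneq L\ \Longrightarrow\ \nu(L')<\nu(L).\tag{1}$$
This is the observation behind [4, Proposition 4]. Since $\Sigma^*$ is a model, a minimal model always exists.

**Remark 1 (Long Sequences).** Let $\Sigma=\{0,1\}$, $q\ge 2$, and $D=\{1^{q-2}\}$. For $|w|\le q-2$ the language $\{x:x\ge w\}$ is a model, since its residuals are among $\emptyset$, $\Sigma^*$, and those by the proper prefixes of $w$. These $2^{q-1}-1$ models form a chain that starts at $\Sigma^*$. A search that accepts any smaller model may therefore take exponentially many steps. ◇

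**Remark 2 (Minimal but Uninformative).** Let $D\subseteq\Sigma^\ell$ and $q\le\ell$. Then $L=\{x:|x|\equiv\ell \pmod q\}$ is minimal. Indeed, take a DFA for a model inside $L$. Its run on an example contains a simple cycle. By pumping, the length of this cycle is a multiple of $q$, so it contains every state. Hence acceptance is reachable from every state, and the states correspond one-to-one to the lengths modulo $q$. So the DFA accepts $L$. This model contains all of $\Sigma^\ell$. As with the suboptimal MDL codes of [1], the end of a descent need not fit the data well. ◇

## III. Finding a Minimal Model

### A. Examples of Bounded Length

Let $x_1<\dots<x_d$ be the words of $D$, and let $x_0$ be the empty word $\epsilon$. Define
$$L_j=D\cup\{x:x\ge x_j\}\quad(0\le j\le d),\qquad L_{d+1}=D .$$
Then $\Sigma^*=L_0\supseteq L_1\supseteq\dots\supseteq L_{d+1}=D$.

**Definition 2.** A word $u$ is *settled at stage* $j\le d$ if every word that begins with $u$ is less than $x_j$. At stage $d+1$ every word is settled. We put
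$$C_j=\{u^{-1}D: u\text{ is settled at stage }j\}.$$

Extensions of settled words are settled. So $C_j$ is closed under taking residuals, and we regard it as a set of DFA states with their transitions. It can be computed from $D$ in polynomial time. The next lemma uses the fact that only the states along one word change from stage to stage. This fact is familiar from the construction of dictionary automata from sorted lists [5].

**Lemma 1.** *Let $\mathrm{sc}(L_j)\le q<\mathrm{sc}(L_{j+1})$, and put $r=q-|C_j|$. Then $1\le r\le2\ell+2$. Moreover, if $D\subseteq L\subseteq L_j$, then every member of $C_j$ is a residual of $L$, and $L\notin C_j$.*

*Proof.* If $u$ is settled at stage $j$, then $u^{-1}L_j=u^{-1}D$, and hence $u^{-1}L=u^{-1}D$. Since $j\le d$, such a word $u$ is not empty. So $u^{-1}D$ does not contain a longest word of $D$, and it differs from $L$. This proves the last sentence of the lemma. Taking $L=L_j$ gives $r\ge1$.

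At a stage $i\le d$, every word is settled, or is a proper prefix of $x_i$, or is at least $x_i$. In the last case its residual in $L_i$ is $\Sigma^*$. Therefore
$$\mathrm{sc}(L_i)\le|C_i|+\ell+1,\tag{2}$$
and this holds trivially for $i=d+1$.

Suppose $u$ is settled at stage $j+1$ but not at stage $j$, and $u^{-1}D\ne\emptyset$. The words that begin with $u$ form an interval in dictionary order. This interval contains some $x_i$ with $i\le j$, and also a word that is at least $x_j$. So it contains $x_j$, and $u$ is a prefix of $x_j$. Allowing for the empty residual, we obtain $|C_{j+1}|\le|C_j|+\ell+2$. With (2) this gives $q<|C_j|+2\ell+3$. ∎

**Theorem 1.** *A minimal model can be found in time $2^{O(s\ell\log\ell)}N^{O(1)}$.*

*Proof.* A *skeleton* on $r$ states consists of the states $1,\dots,r$, with initial state 1, a set of final states, and a partial transition function. An undefined transition is an *exit*. For a given skeleton, let $R$ be the set of words whose runs take no exit, and let $F\subseteq R$ be the set of those that end in a final state. Let $W_e$ be the set of words whose runs stay in the skeleton until their last letter takes exit $e$. The sets $R$ and $W_e\Sigma^*$ partition $\Sigma^*$.

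**Algorithm Minimal Model** $(D,q)$

**Step 1.** If $\mathrm{sc}(D)\le q$, output $D$. Otherwise find $j$ with $\mathrm{sc}(L_j)\le q<\mathrm{sc}(L_{j+1})$, and put $r=q-|C_j|$. Such a $j$ exists because $\mathrm{sc}(L_0)=1$.

**Step 2.** List all skeletons on $r$ states, and keep those with
$$D\cap R\subseteq F\subseteq L_j.\tag{3}$$

**Step 3.** For every exit $e$ of every remaining skeleton, choose $c_e\in C_j$ that minimizes $\nu(W_ec_e)$ subject to
$$D\cap W_e\Sigma^*\subseteq W_ec_e\subseteq L_j.\tag{4}$$
Discard the skeleton if some exit has no such $c_e$.

**Step 4.** Complete every remaining skeleton to a DFA by adding the states $C_j$ and directing each exit $e$ to $c_e$. Output a completion whose language has the least value of $\nu$.

For an arbitrary choice of targets $c_e\in C_j$, the completion has $q$ states and accepts the disjoint union
$$L=F\cup\bigcup_e W_ec_e .$$
By the partition of $\Sigma^*$, we have $D\subseteq L\subseteq L_j$ if and only if (3) holds and (4) holds for every exit. Also $\nu(L)=\nu(F)+\sum_e\nu(W_ec_e)$. Thus both the constraints and the cost split over the exits, and Step 3 finds the best admissible completion of each skeleton.

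By Lemma 1, the smallest DFA of a model $L\subseteq L_j$ consists of $C_j$ and at most $r$ other states, one of which is initial. After adding unreachable states if necessary, it is a completion of a skeleton. In particular this holds for $L_j$ itself, so Step 4 has something to output. The output minimizes $\nu$ among all models contained in $L_j$. A model properly contained in the output would also lie in $L_j$, and by (1) it would have a smaller value of $\nu$. Hence the output is minimal.

There are $2^r(r+1)^{sr}$ skeletons, and $r\le2\ell+2$. All languages in (3) and (4) have DFAs of polynomial size, so each skeleton takes polynomial time. ∎

**Remark 3.** Given the data, the output is recovered in polynomial time from a position $j$ and a skeleton of $O(s\ell\log\ell)$ bits. The number $q$ of states may be exponential in $\ell$. For a fixed alphabet and short samples the running time is $N^{O(\log\log N)}$, whereas trying all DFAs takes time $2^{\Theta(q\log q)}N^{O(1)}$. ◇

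### B. Long Examples

If all examples are long, their lengths alone can be made to use up the states.

**Theorem 2.** *If every word of $D$ has length at least $q-1$, then a minimal model can be found in time $q^sN^{O(1)}$.*

*Proof.* A *ladder* is a DFA with states $0,\dots,q-1$, initial state 0, and only final state $q-1$, such that $\delta(i,a)\le i+1$ always, and for every $i<q-1$ equality holds for some letter $a$. The shortest word accepted from state $i$ of a ladder has length $q-1-i$.

Every model without words shorter than $q-1$ is accepted by a ladder. To see this, number the states of its DFA along the run on a shortest accepted word, which visits $q$ distinct states.

Order the ladders lexicographically by their transition tables, read row by row starting with state 0. Let $A$ and $B$ be ladders with $L(B)\subsetneq L(A)$, and let $i$ be the first row in which they differ. Some word $u$ of length $i$ leads to state $i$ in both. For every letter $a$ we have $(ua)^{-1}L(B)\subseteq(ua)^{-1}L(A)$. Comparing shortest words gives $\delta_B(i,a)\le\delta_A(i,a)$, so $B$ precedes $A$. It follows that the first ladder accepting $D$ gives a minimal model. There is such a ladder, since the one with $\delta(i,a)=\min(i+1,q-1)$ accepts $D$.

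We find the first one row by row, trying at most $q^s$ values for each row. Suppose rows $0,\dots,i$ are given, with $i\le q-2$. A ladder with these rows can accept a word only if the word reaches state $i+1$ and has at least $q-2-i$ letters left at its first arrival. This condition depends only on the given rows. The ladder with $\delta(k,a)=\min(k+1,q-1)$ for all $k>i$ accepts every such word. So the given rows extend to a ladder accepting $D$ if and only if this particular ladder accepts $D$. The last row is tested directly. ∎

## IV. Can a Minimal Model Be Found in Polynomial Time?

A sample usually has many incomparable minimal models, and an algorithm may return any of them. As Remark 2 shows, some may ignore whatever a reduction has encoded. We therefore use samples for which rejecting even one word takes all $q$ states.

Let $q\ge3$ and $z=q-1$, and let $0\in\Sigma$. Suppose that for every $i\in\{0,\dots,z\}$ and every letter $a\neq0$ we are given a nonempty list $J(i,a)\subseteq\{0,\dots,i\}$.

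**Definition 3.** A *counter* is a DFA with states $0,\dots,z$ and initial state 0, in which $z$ is the only rejecting state, and
$$\delta(i,0)=(i+1)\bmod q,\qquad\delta(i,a)\in J(i,a)\quad(a\ne0).$$
The *base sample* $D_0$ consists of

1. all words of length at most $z$, except $0^z$;
2. the words $0^j$ with $q\le j\le2q-2$; and
3. the words $0^ia\,0^{z-j}$ with $0\le i,j\le z$, $a\ne0$, and $j\notin J(i,a)$.

**Lemma 2.** *Let $D\supseteq D_0$. If no counter accepts $D$, then $\Sigma^*$ is the only model. Otherwise, every DFA with at most $q$ states for a minimal model is a counter, up to the names of its states. Every counter accepts $D_0$.*

*Proof.* Let a DFA with at most $q$ states accept $D_0$ and reject some word. The run on a shortest rejected word repeats no state, so this word has length at most $z$. By item 1 it is $0^z$. Its run visits all $q$ states, which we name $0,\dots,z$ in order. Only $z$ is rejecting.

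If $\delta(z,0)=j\ge1$, then $0^{q+z-j}$ is rejected, contrary to item 2. So the letter 0 adds one modulo $q$. Now $0^ia\,0^{z-j}$ is rejected if and only if $\delta(i,a)=j$. By item 3 the DFA is a counter. Thus every model other than $\Sigma^*$ comes from a counter, and if there is such a model then $\Sigma^*$ is not minimal.

Conversely, in a counter only the letter 0 increases the state, and it does so by one. Hence the words of item 1 are accepted. Those of item 2 end in the states $0,\dots,q-2$. Those of item 3 are accepted by the equivalence above. ∎

### A. Three States

**Theorem 3.** *For every fixed $q\ge3$, finding a minimal model is NP-hard when the alphabet is part of the input. For $q=3$ this holds with examples of length at most 8.*

*Proof.* We reduce from 3-SAT. The alphabet consists of 0 and the variables of the formula. For each variable $v$ put $J(i,v)=\{0\}$ for $i<z$, and $J(z,v)=\{z-1,z\}$. Counters correspond to truth assignments: $v$ has value $b\in\{0,1\}$ if $\delta(z,v)=z-b$.

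Consider the word $v0^b$ with $b\in\{0,1\}$. It takes $z$ to $z$ if and only if $v$ has value $b$. It takes every other state to $b$, which differs from $z$ because $z\ge2$.

For each clause, let $v_1,v_2,v_3$ be its variables and $b_1,b_2,b_3$ the values that falsify it. Add to $D_0$ the word
$$0^z\,v_10^{b_1}\,v_20^{b_2}\,v_30^{b_3}.$$
A counter rejects this word if and only if its assignment falsifies the clause. The resulting sample has polynomial size, since $q$ is fixed. By Lemma 2, any minimal model is $\Sigma^*$ if the formula is unsatisfiable, and yields a satisfying assignment otherwise. ∎

**Remark 4.** A model of least $\nu$ can be found with polynomially many SAT calls [4, Proposition 10]. So finding a minimal model, minimizing $\nu$, and deciding satisfiability are equivalent under polynomial-time Turing reductions. ◇

### B. Two Letters

Over two letters the base sample has exponential size in $q$. To compensate, we let each transition carry $\Theta(\log q)$ bits of a solution. Grouping vertices for this purpose is a device we take from Lokshtanov, Marx, and Saurabh [9].

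**Theorem 4.** *Assume ETH, and fix an alphabet of at least two letters. No algorithm finds a minimal model in time $2^{o(\ell\log\ell)}N^{O(1)}$, in time $2^{o(q\log q)}N^{O(1)}$, or in time $N^{o(\log\log N)}$. This holds even for short samples.*

*Proof.* We reduce from 3-colorability of a graph with $n$ vertices. Let $k\ge3$ be least with $k^2\lfloor\log_3k\rfloor\ge n$, and put $q=2k^2+2k$. Then $q\log q=O(n)$. Divide the vertices into $k^2$ groups of at most $\lfloor\log_3k\rfloor$ vertices each. Index the groups by the states in
$$I=\{k^2+k,\dots,2k^2+k-1\}.$$

Let 0 and 1 be two letters. For $i\ge k^2$ put
$$J(i,1)=\{k\,(i\bmod k)+b:0\le b<k\}\subseteq\{0,\dots,k^2-1\}.$$
All other lists are $\{0\}$. For $i,i'\ge k^2$ that are incongruent modulo $k$, the lists $J(i,1)$ and $J(i',1)$ are disjoint.

Each group has at most $k$ assignments of three colors. For $i\in I$, fix a map from $J(i,1)$ onto the color assignments of group $i$. Every counter then colors the graph, through the values $\delta(i,1)$, and every assignment of colors arises in this way.

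Let $i,i'\in I$, possibly equal, and let $\alpha\in J(i,1)$ and $\alpha'\in J(i',1)$. Call $(i,\alpha,i',\alpha')$ a *conflict* if some edge joins a vertex of group $i$ to a vertex of group $i'$, and the color of the first under $\alpha$ equals that of the second under $\alpha'$. The sample $D$ consists of $D_0$ and, for every conflict, the word
$$0^i\,1\,0^{i'-\alpha}\,1\,0^{z-\alpha'}.\tag{5}$$

Run a counter on (5), and put $\beta=\delta(i,1)$. Just before the second 1 the state is $i''=i'+\beta-\alpha$. Here $|\beta-\alpha|<k$, so $k^2\le i''\le z$. The word is rejected if and only if $\delta(i'',1)=\alpha'$. If $\beta\ne\alpha$, then $i''$ and $i'$ are incongruent modulo $k$, so $\alpha'\notin J(i'',1)$ and the word is accepted. Hence (5) is rejected exactly when $\delta(i,1)=\alpha$ and $\delta(i',1)=\alpha'$.

It follows that a counter accepts $D$ if and only if its coloring is proper. By Lemma 2, any minimal model tells whether the graph is 3-colorable.

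We have $q\le\ell\le3q$ and $2^q\le N\le2^{O(q)}$. So the sample is short, and it can be written down in time $2^{O(q)}$. On these inputs each of the three running times in the theorem is $2^{o(q\log q)}=2^{o(n)}$. This contradicts ETH. ∎

**Remark 5.** Under ETH, Theorems 1 and 4 determine the complexity for a fixed alphabet in terms of the length of the examples. For short samples it is $N^{\Theta(\log\log N)}$. In terms of $q$ alone, exhaustive search is optimal up to the constant in the exponent. One finer question is not decided here. For a fixed alphabet and examples of unrestricted lengths, Theorem 4 excludes polynomial time, but we do not know whether the task is NP-hard or quasi-polynomial. ◇

## V. Checking May Be Harder Than Finding

Algorithm Minimal Model chooses the region in which it searches. We now show that this freedom matters.

In both reductions below, the elements of a finite ground set are identified with distinct words of $\{0,1\}^t$. So are the members of a set $W$ of *rows*. We take $t$ as small as possible. For nonempty subsets $X_w,Y_w$ of the ground set, define the *table*
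$$\mathrm{Tab}(X,Y)=\bigcup_{w\in W}w\,(00X_w\cup11Y_w).$$
Both reductions start from a 3-SAT formula with $n\ge1$ variables and $m\ge1$ clauses. In both, $N\ge2^{t+1}$ and $\ell\le3t+3$, so the samples are short.

### A. Knowing When to Stop

**Theorem 5.** *Deciding whether a given model is minimal is coNP-complete, even for short binary samples whose words all have the same length.*

*Proof.* A smaller model can be guessed and verified in polynomial time, so the problem is in coNP.

For hardness, let the ground set consist of the variables, the clauses, two elements $g,h$, and some dummy elements. Let $I$ consist of $g$, $h$, and the variables. For $i\in I$ define the *large set* $S_i$ by
$$S_g=\{g,h\},\qquad S_v=\{v,g\}\cup\{\text{clauses}\},\qquad S_h=\{h\}\cup\{\text{variables}\}\cup\{\text{clauses}\}.$$
No large set contains another. For $i\ne j$ we never have both $i\in S_j$ and $j\in S_i$. The *small sets* are $\{g\}$, $\{h\}$, and
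$$T_{v,b}=\{v\}\cup\{\text{clauses satisfied by }v=b\}\qquad(b=0,1).$$

There is one row $w$ for each of the following pairs $(e_w,i_w)$: the pairs $(e,h)$ with $e\in S_h$; the pairs $(g,g)$ and $(h,g)$; and the pairs $(v,v)$ and $(g,v)$ for each variable $v$. This makes $3n+m+3\ge3n+4$ rows. So we can choose pairwise distinct sets $Y_w$ that comprise all large and small sets, the remaining ones being singletons of dummy elements.

Let $D$ be the table with $X_w=\{e_w\}$, and let $M$ be the table with $X_w=S_{i_w}$. The languages between $D$ and $M$ are the tables $L=\mathrm{Tab}(X,Y)$ with
$$e_w\in X_w\subseteq S_{i_w}\quad(w\in W).\tag{6}$$

We count the residuals of such an $L$. Distinct prefixes of rows, including the rows themselves, give distinct residuals. For prefixes of different lengths this follows from the word lengths, and otherwise from the distinctness of the $Y_w$. Together with all residuals of the languages $1Y_w$, they make up a number $q_0$ of residuals that does not depend on $X$. Each distinct set $X_w$ adds the residual $0X_w$. It adds further residuals if and only if it is not one of the sets $Y_{w'}$. Hence
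$$\mathrm{sc}(L)\ge q_0+|\{X_w:w\in W\}|,\tag{7}$$
with equality if and only if every $X_w$ is large or small. Put $q=q_0+|I|$. Then $M$ is a model.

Suppose the assignment $v\mapsto b(v)$ satisfies the formula. Then (6) can be met in every row with one of the $|I|$ sets $\{g\}$, $\{h\}$, $T_{v,b(v)}$. This gives a model properly contained in $M$.

Conversely, let $L\subseteq M$ be a model. Write $X^i$ for its set in row $(i,i)$. Since $i\in X^i\subseteq S_i$, the sets $X^i$ are pairwise distinct. By (7), each is large or small, and every $X_w$ is one of them. If $X^i$ is large, it equals $S_i$. If all are large, then (6) gives $L=M$.

If $X^i$ is small, then $S_i$ is not among the sets used, so every row $(e,i)$ holds a small set. Therefore:

- if some $X^v$ is small, then row $(g,v)$ holds $\{g\}$, so $X^g$ is small;
- if $X^g$ is small, then row $(h,g)$ holds $\{h\}$, so $X^h$ is small;
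- if $X^h$ is small, then for every clause $c$, row $(c,h)$ holds a set $X^v=T_{v,b}$ that contains $c$.

There is only one set $X^v$ for each variable. So if $L\ne M$, the formula is satisfiable. Thus $M$ is minimal if and only if the formula is unsatisfiable. ∎

### B. Minimizing the Number of Words

The next theorem strengthens [4, Theorem 9] by restricting it to the samples on which Theorem 1 is fast.

**Theorem 6.** *Deciding whether some model has $\nu$ at most a given number is NP-complete, even for short binary samples.*

*Proof.* Membership in NP follows by guessing a DFA. For hardness put
$$\gamma=2nm+m+1,\qquad\theta=2nm^2+m(\gamma+m).$$
Then $\gamma\le\theta<2m\gamma$.

The ground set is the disjoint union of the set of clauses, a set $G_v$ of $\gamma$ elements for each variable $v$, and a set $Y_w$ of $\theta+1$ elements for each row $w$. For each variable $v$ there are $2m$ rows with $X_w=G_v$. For each clause $c$ there is one row with $X_w=\{c\}$. This time put
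$$T_{v,b}=G_v\cup\{\text{clauses satisfied by }v=b\}.$$
The *library* consists of all $T_{v,b}$ and all $Y_w$. Give each library set $Z$ its own word $w_Z\in\{0,1\}^t$, and define
$$H=\bigcup_Zw_Z11Z,\qquad D=0\,\mathrm{Tab}(X,Y)\ \cup\ 1\{0,1\}^tH .$$
Let $P$ consist of $\epsilon$ and the words $0u$, where $u$ is a prefix of a row, possibly empty or the whole row. Put
$$q=\mathrm{sc}(H)+|P|+t+n .$$
Since $\mathrm{sc}(H)\ge2t+4$ and $|P|\ge t+2$, we have $q\ge4t+6$. We show that some model has $\nu\le|D|+\theta$ if and only if the formula is satisfiable.

Given a satisfying assignment $v\mapsto b(v)$, replace each $X_w$ by a set $T_{v,b(v)}$ that contains it. This adds at most $\theta$ words to $D$. The residuals of the new language are those by the words of $P$, the $t$ languages $\{0,1\}^iH$ with $1\le i\le t$, the $n$ languages $0T_{v,b(v)}$, and the residuals of $H$. So it is a model.

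Conversely, let a DFA with at most $q$ states accept $D$ and at most $\theta$ other words of length at most $2q-2$. Call these other words *errors*. Since $2^t>\theta$, there is $y\in\{0,1\}^t$ such that no error begins with $1y$.

The state reached by $1y$ accepts exactly $H$. It agrees with $H$ up to length $2q-t-3$. If it accepted a longer word, deleting cycles would give an accepted word of length in $(2t+2,\,2t+2+q]$. This is impossible because $2t+2+q\le2q-t-3$. Call a state *inner* if it accepts a residual of $H$. There are at least $\mathrm{sc}(H)$ inner states.

Call a word *heavy* if it lies in $P$ or is one of the $t$ nonempty proper prefixes of $1y$. Call the words $0w0$, for $w\in W$, *light*. We make two observations.

(a) *No heavy or light word leads to an inner state.* The residual of $D$ by such a word contains either a word longer than $2t+2$, or a word whose $(t+1)$st letter from the end is 0. No residual of $H$ does.

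(b) *A heavy word shares its state with no other heavy or light word.* The longest words in the residuals of $D$ have length $3t+3-i$ for the prefix of $1y$ of length $i\le t$, length $2t+2-|u|$ for $0u\in P$, and length $t+1$ for a light word. For a heavy word there are more than $\theta$ such longest words. So if two of these lengths differ, a shared state gives more than $\theta$ errors. If they are equal, the two words are $0u$ and $0u'$ with $|u|=|u'|$. Then the set $Y_w$ of a row that extends $u$ gives more than $\theta$ errors beginning with $0u'$.

Since $\theta<2m\gamma$, for each variable $v$ we can choose a row $w$ with $X_w=G_v$ such that fewer than $\gamma$ errors begin with $u_v=0w0$. For $v\ne v'$, the words $u_v$ and $u_{v'}$ lead to different states, since otherwise all of $u_v0G_{v'}$ would be errors. By (a), (b), and the value of $q$, the inner states, the states of the heavy words, and the states of the $u_v$ are all the states there are.

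Every state that is not inner thus accepts at least $\gamma$ words of length in $(t,\,3t+3]$. So the state reached by $u_v0$ is inner. It accepts $G_v$, and hence its language is a library set $T_{v,b(v)}$. This defines an assignment $v\mapsto b(v)$.

Finally, let $w$ be the row of a clause $c$. By (a) and (b), the light word $0w0$ leads to the state of some $u_v$. Since $0w00c$ is accepted, $c\in T_{v,b(v)}$. So the assignment satisfies every clause. ∎

## Appendix: Preliminaries

*1) Automata:* By the Myhill–Nerode theorem, the residuals of a regular language $L$ are the states of its smallest DFA. The initial state is $L$, the letter $a$ takes a residual $c$ to $a^{-1}c$, and $c$ is final if $\epsilon\in c$. If DFAs with $q_1$ and $q_2$ states accept different languages, they differ on a word of length at most $q_1+q_2-2$; see [10] and [4, Theorem 5]. Minimizing a DFA, testing inclusion between two DFAs, and counting the accepted words up to a length given in unary all take polynomial time.

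*2) The Exponential Time Hypothesis:* ETH states that, for some $c>0$, 3-SAT with $n$ variables cannot be decided in time $O(2^{cn})$. It implies that 3-colorability of graphs with $n$ vertices cannot be decided in time $2^{o(n)}$ [8]. Of our theorems, only Theorem 4 assumes it.
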